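# WALD'S SECOND EQUATION FOR HARRIS RECURRENT MARKOV CHAINS: WHEN IT HOLDS AND HOW FAR IT CAN FAIL

Claude

*Autonomous unpublished manuscript*

Prompted by the role of Wald's equations in stochastic scheduling, we study the centered cumulative reward $S_\tau$ of a positive Harris recurrent chain at a stopping time $\tau$. The reward is square integrable, and the chain starts from a minorizing measure or from almost any state. Let $\sigma_-^2$ and $\sigma_+^2$ be the smallest and largest limits of $ES_\tau^2/E\tau$ as $E\tau\to\infty$, and let $\sigma^2$ be the variance constant of the regenerative central limit theorem. For finite $\sigma$ we prove the lower bound $\sigma_+\ge 2\sigma-\sigma_-$. We construct countable chains with bounded rewards that realize every triple allowed by this bound and by $0\le\sigma_-\le\sigma<\infty$. When $0<\sigma<\infty$, we show that $\sigma_-=\sigma$ if and only if Donsker's invariance principle holds. The asymptotic Wald equation $\sigma_-=\sigma_+<\infty$ is equivalent to a uniform integrability condition on one cycle. For reversible chains it holds exactly when the stationary variance of $S_n$ is $O(n)$.

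*Key words and phrases.* Wald's equation, Markov chains, regeneration, invariance principle, optimal stopping, stochastic scheduling.

## 1. Introduction

A job evolves as a Markov chain $X_0,X_1,\dots$ with stationary distribution $\pi$ and pays $g(X_t)$ at step $t$. An operator watches the job and abandons it at a stopping time $\tau$. Put

$$S_n=\sum_{t=1}^n f(X_t),\qquad f=g-\mu,\qquad \mu=\pi(g). \tag{1.1}$$

For independent states, Wald's two equations give $ES_\tau=0$ and $ES_\tau^2=\sigma^2E\tau$ whenever $E\tau<\infty$. Thus the operator cannot affect the mean square fluctuation per unit of time. To measure how much can be achieved with a Markov job, define

$$\sigma_-^2=\lim_{t\to\infty}\ \inf_{t\le E\tau<\infty}\frac{ES_\tau^2}{E\tau},\qquad
\sigma_+^2=\lim_{t\to\infty}\ \sup_{t\le E\tau<\infty}\frac{ES_\tau^2}{E\tau}. \tag{1.2}$$

We say that *Wald's second equation holds* if $\sigma_-=\sigma_+<\infty$.

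The question comes from Fuh and Hu (2000), who schedule Markov jobs under an order constraint. They use the first equation to reduce rewards to processing times, and the second to control the overshoot of their sequential tests. Their Theorem 3 supplies both equations under minorization, drift and exponential moment conditions. We determine how far the second equation can be extended, and what happens beyond that point. Their regret bounds are not at issue here.

We assume only positive Harris recurrence and $\pi(g^2)<\infty$. The chain starts from a minorizing measure or from $\pi$-almost any state. Let $\sigma^2$ be the central limit variance, defined in Section 2.3, and suppose that $0<\sigma<\infty$.

1. Stopping cannot lower the variance, that is, $\sigma_-=\sigma$, exactly when $S_n$ satisfies Donsker's invariance principle.
2. Stopping cannot raise the variance exactly when the squared sums stopped within one cycle are uniformly integrable. This condition is strictly stronger, but it is automatic for reversible chains.
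3. One always has $\sigma_+-\sigma\ge\sigma-\sigma_-\ge0$, and there is no other restriction, even for bounded rewards.

For example, there is a chain with bounded rewards and $\sigma^2=1$ for which stopping drives $ES_\tau^2/E\tau$ to zero. Every such chain has $\sigma_+^2\ge4$, and the constant 4 is sharp.

Section 2 sets out the model and reviews earlier work. Section 3 proves the lower bound and the two characterizations, and Section 4 constructs the extremal chains. Section 5 treats reversible jobs. Initial states are dealt with in the Appendix.

## 2. The model

### 2.1. Assumptions

The following are in force throughout.

**A1.** The chain has a standard Borel state space and transition kernel $\mathbf P$. It is Harris recurrent, with stationary distribution $\pi$.

**A2.** $\pi(g^2)<\infty$.

By A1 there are a set $C_0$ with $\pi(C_0)>0$, an integer $r\ge1$, a number $\alpha>0$ and a probability measure $\varphi$ such that $\mathbf P^r(x,\cdot)\ge\alpha\varphi$ for $x\in C_0$. The symbols $P$ and $E$ without subscripts refer to the initial law $\varphi$, and $\|\cdot\|$ is the norm of $L^2(P)$.

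A stopping time may refer to any filtration $(\mathscr F_t)$ in which $X$ is Markov with kernel $\mathbf P$, so randomization is allowed. The joint law of $(X,\tau)$ can always be produced from the path and one independent uniform variable $V$: stop as soon as $P(\tau\le t\mid X_0,\dots,X_t)\ge V$.

A quantity depending on $\tau$ is written $o(E\tau)$ if, for each $\varepsilon>0$, its absolute value is at most $\varepsilon E\tau+C_\varepsilon$, with $C_\varepsilon$ independent of $\tau$.

### 2.2. Cycles

When the chain is in $C_0$ at a time $t$ and no trial is running, start a trial. At time $t+r$, use a fresh coin to declare success with probability $\alpha\{d\varphi/d\mathbf P^r(X_t,\cdot)\}(X_{t+r})$. The coins are included in the filtration as they are tossed. Let $\kappa$ be the time of the first success. From any initial state, $X_\kappa$ has law $\varphi$ and is independent of $(\kappa,X_0,\dots,X_{\kappa-r})$.

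Let $0=\kappa_0<\kappa_1<\cdots$ be the successive success times. *Cycle $i$* is the path from $\kappa_i$ to $\kappa_{i+1}$, including both ends. For $i\ge1$,

$$\text{the process from }\kappa_i\text{ on has law }P\text{ and is independent of }\mathscr F_{\kappa_{i-1}}. \tag{2.1}$$

In particular, the even-numbered cycles are independent and identically distributed. Define

$$h(x)=E_xS_\kappa,\qquad M_n=S_n+h(X_n)-h(X_0). \tag{2.2}$$

**LEMMA 1.** (i) *The mean $m=E\kappa$ is finite, and $E\sum_{t<\kappa}u(X_t)=m\pi(u)$ for $u\ge0$. If $\pi(u)<\infty$, then $E_x\sum_{t\le\kappa}u(X_t)<\infty$ for $\pi$-almost every $x$.*

(ii) *If $E\tau<\infty$, then $M_\tau$ is integrable and $EM_\tau=0$.*

PROOF. Start a fresh series of trials at $\tau$, and let $\rho$ be the time of its first success. Since $X_\rho$ and $X_0$ have the same law, the measure $\eta=E\sum_{t<\rho}\delta_{X_t}$ is invariant. Also $\eta(C_0)\le E\tau+r/\alpha$. An invariant measure that is finite on a set of positive $\pi$-measure is a finite multiple of $\pi$ [Meyn and Tweedie (1993), Proposition 10.1.2 and Theorem 10.0.1]. Hence $E\rho<\infty$ and $\eta=(E\rho)\pi$.

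Taking $\tau=0$ gives the first two assertions of (i). It follows that $\varphi\le m\pi$ and $\pi\ll\sum_n\varphi\mathbf P^n$. Taking $\tau=n$ gives the last assertion of (i) for $\varphi\mathbf P^n$-almost every $x$, and hence for $\pi$-almost every $x$.

Finally, $E\sum_{t=1}^\rho|f(X_t)|<\infty$ and $ES_\rho=0$. Conditioning on $\mathscr F_\tau$ gives $E\{S_\tau+h(X_\tau)\}=0$. The case $\tau=0$ gives $Eh(X_0)=0$. □

Let $\nu=\min\{i:\kappa_i\ge\tau\}$ be the number of cycles begun before $\tau$. Note that $\nu\le\tau$.

**LEMMA 2.** *Let $\xi_i\ge0$ be a fixed integrable function of cycle $i$. Then*

$$E\sum_{i=0}^{\nu}\xi_i=(E\nu+1)E\xi_0,\qquad E\max_{i\le\nu}\xi_i=o(E\tau). \tag{2.3}$$

PROOF. For $i\ge1$ the event $\{\nu\ge i\}$ belongs to $\mathscr F_{\kappa_{i-1}}$, so it is independent of $\xi_i$. This gives the identity. Applying the identity to $(\xi_i-K)^+$ bounds the expected maximum by $K+(E\nu+1)E(\xi_0-K)^+$ for every $K$. □

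Take $\xi_i=\sum_{\kappa_i\le t<\kappa_{i+1}}u(X_t)$ with $0\le u\in L^1(\pi)$. The sum in (2.3) then exceeds $\sum_{t<\tau}u(X_t)$ by at most two of its terms. Using this also with $u=1$, we obtain

$$E\tau=mE\nu+o(E\tau),\qquad E\sum_{t<\tau}u(X_t)=\pi(u)E\tau+o(E\tau). \tag{2.4}$$

Thus the first Wald equation always holds in the form $ES_\tau=o(E\tau)$.

REMARK. The error need not be bounded. Take a simple random walk reflected at zero, with upward probability $p<1/2$, and let $g=1_{\{0\}}$. Then $h(x+1)-h(x)=-\mu/(1-2p)$ for $x\ge1$, so $ES_\tau$ is unbounded over hitting times of high levels. This chain meets the hypotheses of Theorem 3 of Fuh and Hu (2000). The boundedness asserted there therefore needs further assumptions, and we work with the asymptotic formulation (1.2).

### 2.3. The variance constant

By Lemma 1(ii), $M$ is a martingale, and $M_{n\wedge\tau}=E(M_\tau\mid\mathscr F_n)$ whenever $E\tau<\infty$. Put

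$$v(x)=E_xM_1^2,\qquad \sigma^2=\pi(v)\in[0,\infty].$$

Then $EM_\tau^2=E\sum_{t<\tau}v(X_t)$, and in particular $EM_\kappa^2=m\sigma^2$.

The constant $\sigma$ does not depend on the choice of minorization. To see this, let $h_z=\sum_{t\ge1}z^t\mathbf P^tf$ for $0<z<1$. Then

$$h_z(x)=E_x\sum_{t=1}^\kappa z^tf(X_t)+\varphi(h_z)E_xz^\kappa .$$

Integrating against $\varphi$ shows that $(1-z)\varphi(h_z)\to0$ as $z\uparrow1$. Since $1-E_xz^\kappa\le(1-z)E_x\kappa$, we get

$$h_z-\varphi(h_z)\to h\qquad\pi\text{-almost everywhere}. \tag{2.5}$$

So $h$ is determined up to an additive constant.

Next, *$\sigma<\infty$ if and only if $ES_\kappa^2<\infty$, and in that case $\varphi(h^2)<\infty$.* If $S_\kappa\in L^2$, then $h(X_0)=E(S_\kappa\mid X_0)\in L^2$, and hence $M_\kappa\in L^2$. For the converse, write

$$M_\kappa=\{S_{\kappa-r}-h(X_0)\}+\{S_\kappa-S_{\kappa-r}\}+h(X_\kappa).$$

The middle term is in $L^2$ by A2 and Lemma 1. The other two are independent, so both are in $L^2$ if their sum is.

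If $\sigma=\infty$, choosing $\tau=\kappa$ or $\tau=n$ by a fair coin shows that $\sigma_+=\infty$. If $\sigma<\infty$, the choice $\tau=\kappa_n$ and (2.4) give

$$\sigma_-\le\sigma\le\sigma_+,\qquad EM_\tau^2=\sigma^2E\tau+o(E\tau). \tag{2.6}$$

We record two more facts for $\sigma<\infty$. First, let $O_i$ be the maximum of $|M_t-M_{\kappa_i}|$ over cycle $i$. Doob's inequality gives $O_i\in L^2$, so

$$\Delta:=2\max_{i\le\nu}O_i\quad\text{satisfies}\quad E\Delta^2=o(E\tau). \tag{2.7}$$

Second, $M_{\lfloor n\cdot\rfloor}/\sqrt n$ converges in law to $\sigma$ times a standard Brownian motion. Indeed, the martingale invariance principle [Durrett and Resnick (1978)] requires that the averaged conditional variances converge to $\sigma^2$ and that the conditional Lindeberg condition hold. Both follow from the ergodic theorem. Since $\kappa_n/n\to m$, it also follows that $M_{\kappa_n}/\sqrt n$ converges in law to $N(0,m\sigma^2)$.

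### 2.4. Related literature

For independent summands the second equation is treated by Chow, Robbins and Teicher (1965). Fuh and Lai (1998) cover uniformly ergodic Markov random walks. The closest results to ours are Theorem 3 of Fuh and Hu (2000) and those of Fuh and Zhang (2000), who use Poisson's equation to dispense with uniform ergodicity. For the first equation see also Moustakides (1999), Fuh (2004) and Chan, Fuh and Hu (2006). These works give sufficient conditions. We know of no earlier characterization of the second equation, or description of the possible values in (1.2).

The tools above are classical. The cycles are those of Athreya and Ney (1978) and Nummelin (1978). The occupation measure argument follows Pitman (1977), and the extra summand in (2.3) follows Janson (1983). A version of the maximal estimate in (2.3) is Lemma 3 of Chan, Fuh and Hu (2006).

At nonrandom times, square integrability of cycle sums is the known criterion for the central limit theorem [Chen (1999)]. For regenerative processes, the equivalence of (b) and (c) in Theorem 2(i) below is due to Glynn and Whitt (1993). The link with stopping times is what is new there. Counterexamples to limit theorems at nonrandom times appear in Volný and Samek (2000) and Häggström (2005). Alsmeyer and Buckmann (2018) show how excursions within cycles affect fluctuation theory.

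## 3. A lower bound for the stopped variance

Any variance that stopping can remove forces a corresponding excess for another stopping time.

**THEOREM 1.** *Assume A1, A2 and $\sigma<\infty$. Then*

$$\sigma_+\ge2\sigma-\sigma_- . \tag{3.1}$$

The next theorem identifies the cases of equality in (2.6).

**THEOREM 2.** *Assume A1 and A2.*

(i) *If $0<\sigma<\infty$, the following are equivalent:*

- (a) $\sigma_-=\sigma$;
- (b) *$S_{\lfloor n\cdot\rfloor}/\sqrt n$ converges in law in $D[0,1]$ to $\sigma$ times a standard Brownian motion;*
- (c) *$x^2P(\max_{t\le\kappa}|S_t|>x)\to0$ as $x\to\infty$.*

(ii) *The following are equivalent:*

- (a) $\sigma_-=\sigma_+<\infty$;
- (b) $\sigma_+=\sigma<\infty$;
- (c) *the variables $S_\tau^2$, over all stopping times $\tau\le\kappa$, are uniformly integrable;*
- (d) *$\sigma<\infty$ and $Eh(X_\tau)^2=o(E\tau)$.*

REMARK. Condition (ii)(c) holds if $E\max_{t\le\kappa}S_t^2<\infty$, for instance if $g$ is bounded and $E\kappa^2<\infty$.

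PROOF OF THEOREM 1. We may assume that $\sigma>0$ and $\sigma_+<\infty$. We shall run a given stopping rule on a modified path, in which $M$ is approximately reflected and the large values of $h$ are kept.

Fix $\varepsilon>0$ and group the cycles into *blocks* of $\ell$ consecutive cycles. For a block $B$, let $e(B)$ be the pair of its first and last states, and let $Z(B)$ be the increment of $M$ over it. Lemma 2 and its consequences also hold for blocks, with $\ell m$ in place of $m$.

*Step 1: reflecting a block.* Let $W$ be the increment of $M$ over a block with its first and last cycles removed. By (2.1), $W$ is independent of $e(B)$. Also $\|Z(B)-W\|\le2\sigma\sqrt m$.

As $\ell\to\infty$, $W/\sqrt\ell$ tends in law to a centered normal variable, and its second moment converges. Its quantile function therefore converges in $L^2(0,1)$ to a function that is odd about $1/2$. Let $Q$ be the quantile function of $W$ and let $U$ be uniform. The exchangeable pair $(W,W')=(Q(U),Q(1-U))$ then satisfies $E(W+W')^2=o(\ell)$.

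Draw $e$ independently of this pair. Given $(e,W,W')$, draw blocks $B$ and $B'$ independently, from the conditional laws of a block given $(e,W)$ and given $(e,W')$. Then $(B,B')$ is exchangeable, each member has the law of a block, and $e(B)=e(B')$. Fix $\ell$ so large that $E\{Z(B)+Z(B')\}^2\le\varepsilon\ell$.

Call a block *low* if $|h|\le K$ at all of its states. Put $\tilde B=B'$ if both $B$ and $B'$ are low, and $\tilde B=B$ otherwise. By exchangeability, $\tilde B$ has the law of $B$. By dominated convergence we can fix $K$ so large that

$$E\{Z(B)+Z(\tilde B)\}^2\le2\varepsilon\ell. \tag{3.2}$$

The blocks $B$ and $\tilde B$ have the same endpoints, and they coincide if either one is not low.

*Step 2: reflecting the path.* Let $B_0,B_1,\dots$ be the blocks of $X$. Using independent auxiliary variables, generate $\tilde B_k$ from $B_k$ by the conditional law of $\tilde B$ given $B$. The endpoints match, so the new blocks join into a path $\tilde X$.

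Given all earlier pairs of blocks, each of $B_k$ and $\tilde B_k$ has the law of a block started from their common first state. Hence $\tilde X$, with its block boundaries, has the same law as $X$ with its own. Write $\tilde S$ and $\tilde M$ for its sum and martingale.

*Step 3: transferring a stopping time.* Let $\tau$ have finite mean, and realize it from the path and an independent uniform variable $V$. If $\tau$ lies strictly inside a block and $|h|\le K$ throughout that block up to time $\tau$, let $\tau'$ be the end of the block. Otherwise let $\tau'=\tau$.

The difference $|S_{\tau'}-S_\tau|$ is at most the oscillation of $M$ over the block, plus $K$, plus the value of $|h|$ at the last state of the block. This is a square integrable function of the block, so Lemma 2 gives

$$E(S_{\tau'}-S_\tau)^2=o(E\tau). \tag{3.3}$$

Apply the rule $\tau'$ to $\tilde X$, and call the result $\tilde\tau$. If $\tilde\tau$ is a block boundary, let $\rho$ be the corresponding boundary of $X$. If $\tilde\tau$ is strictly inside $\tilde B_k$, then that block is not low, so $\tilde B_k=B_k$. In that case let $\rho$ be the same position in $B_k$.

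The time $\rho$ is a stopping time for $X$, once the auxiliary variables are put in $\mathscr F_0$. At the end of $B_k$, the blocks $\tilde B_0,\dots,\tilde B_k$ are known. A stop inside $B_k$ can occur only after $|h|$ has exceeded $K$ in that block, and from that moment it is known that $\tilde B_k=B_k$.

Since $X_0=\tilde X_0$ and $X_\rho=\tilde X_{\tilde\tau}$, (2.2) gives

$$2\tilde M_{\tilde\tau}=\tilde S_{\tilde\tau}-S_\rho+(M_\rho+\tilde M_{\tilde\tau}). \tag{3.4}$$

*Step 4: comparison.* Let $\tau$ run through a sequence with $E\tau\to\infty$ and $ES_\tau^2/E\tau\to\sigma_-^2$. The times $\rho$ and $\tilde\tau$ begin the same number $L$ of blocks, and $\tau$ and $\tau'$ also begin equally many. By (2.4) for blocks,

$$E\rho\sim E\tilde\tau\sim E\tau\sim\ell mEL .$$

The variables $Z(B_k)+Z(\tilde B_k)$ are martingale differences in the filtration generated by $V$, $X_0$ and the successive pairs of blocks. In this filtration $L$ is a stopping time. The argument for (2.3), together with (3.2), gives

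$$E\Big[\sum_{k<L}\{Z(B_k)+Z(\tilde B_k)\}\Big]^2\le2\varepsilon\ell(EL+1).$$

This sum differs from $M_\rho+\tilde M_{\tilde\tau}$ only by the unfinished parts of the last blocks. Their second moments are $o(E\tau)$ by (2.7).

Take norms in (3.4), divide by $\sqrt{E\tau}$, and use (2.6) and (3.3). The result is

$$2\sigma\le\sigma_-+\sigma_++\sqrt{2\varepsilon/m}.$$

Now let $\varepsilon\downarrow0$. □

For Theorem 2 we need one more lemma.

**LEMMA 3.** *Let $\sigma<\infty$, let $u$ be a measurable function on the state space, and let $G_i$ be the maximum of $|u|$ over cycle $i$. If $x^2P(G_0>x)\to0$, then for each $\delta>0$,*

$$E[M_\tau^2;\ |u(X_\tau)|>\delta|M_\tau|]=o(E\tau).$$

PROOF. Put $R_0=0$ and $R_i=M_{\kappa_{i-1}}$ for $i\ge1$. If $\tau>0$ and $i=\nu-1$, then $|M_\tau-R_i|\le\Delta$.

Fix $K>0$. On the event in the lemma, either $|M_\tau|\le2\Delta+K$, or else

$$|R_i|\ge K/2,\qquad M_\tau^2\le4R_i^2,\qquad G_i>\delta|R_i|/2 .$$

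By (2.1), $G_i$ is independent of $(R_i,1_{\{\nu\ge i\}})$. Summing over $i$ bounds the expectation by

$$E(2\Delta+K)^2+4E\nu\sup_{x\ge K/2}x^2P(G_0>\delta x/2).$$

Take $K$ large and apply (2.7). □

PROOF OF THEOREM 2. Write $G=\max_{t\le\kappa}|h(X_t)|$. For $t\le\kappa$ we have $|S_t+h(X_t)|\le O_0+|h(X_0)|$, and the right side is in $L^2$ when $\sigma<\infty$. In that case $S_t$ may be replaced by $h(X_t)$ in both conditions (c).

*Part* (i). Assume (c). Then

$$P\Big\{\max_{t\le n}|h(X_t)|>\varepsilon\sqrt n\Big\}\le nP(G>\varepsilon\sqrt n)\to0,$$

so (b) follows from the invariance principle for $M$. Moreover, Lemma 3 with $u=h$ gives

$$E\{M_\tau-h(X_\tau)\}^2\ge(1-\delta)^2\sigma^2E\tau+o(E\tau)$$

for $0<\delta<1$. Since $h(X_0)\in L^2$, this proves (a).

Assume (b), and let $A_i$ be the maximum of $|S_t-S_{\kappa_i}|$ over cycle $i$. The first $2n$ cycles have total length $O(n)$ and maximal length $o(n)$, almost surely. Continuity of the limit in (b) then gives $\max_{i<2n}A_i/\sqrt n\to0$ in probability. The even cycles are independent, so $nP(A_0>\sqrt n)\to0$. This is (c).

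It remains to show that $\sigma_-<\sigma$ when (c) fails. Split the range of $|h|$ into dyadic intervals, and change the sign of $f$ if necessary. We find $c>0$ and a sequence $y\to\infty$ along which a cycle visits $\{y\le h\le2y\}$ with probability at least $c/y^2$.

Let $n=\lceil y^2\rceil$ and $k=\lceil\delta y^2\rceil$. Stop at the first $t\in[\kappa_{n+1},\kappa_{n+1+2k}]$ with

$$y\le h(X_t)\le2y\quad\text{and}\quad M_t\ge2y .$$

Let $A$ be the event that there is such a $t$. Off $A$, stop at $\kappa_{n+1+2k}$. Then $E\tau$ is of exact order $y^2$.

Let $A'$ be the event that these $2k$ cycles visit $\{y\le h\le2y\}$ and that $M$ stays within $y$ of $M_{\kappa_{n+1}}$ throughout them. With $\mathsf B$ a standard Brownian motion,

$$\liminf P(A')\ge1-e^{-c\delta}-P\Big\{\sigma\max_{s\le2m\delta}|\mathsf B_s|\ge1\Big\}.$$

The right side is positive for small $\delta$; fix such a $\delta$. The event $\{M_{\kappa_n}\ge4y\}$ is independent of $A'$, and its probability has a positive limit. Also $P(O_n>y)\to0$. Hence $\liminf P(A)>0$.

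On $A$ we have $\{M_\tau-h(X_\tau)\}^2\le M_\tau^2-2y^2$. Off $A$, $h(X_\tau)$ equals $h(X_{\kappa_{n+1+2k}})$, whose second moment is $\varphi(h^2)$. Therefore

$$ES_\tau^2\le\sigma^2E\tau-2y^2P(A)+o(y^2),$$

and $\sigma_-<\sigma$.

*Part* (ii). By Section 2.3, (a) implies (b). By (2.2) and (2.6), (d) implies (a). For the other implications put

$$\omega(K)=\sup_{\tau\le\kappa}E\{h(X_\tau)^2-K\}^+ .$$

Assume (c). Then $S_\kappa\in L^2$, so $\sigma<\infty$ and $\omega(K)\to0$. Given $\{\nu\ge i\}$, the process from $\kappa_i$ on has law $P$, and $(\tau\vee\kappa_i)\wedge\kappa_{i+1}$ is a stopping time within its first cycle. Summing over $i$ gives

$$Eh(X_\tau)^2\le K+(E\nu+1)\omega(K),$$

which proves (d).

Finally, suppose that $\sigma<\infty$ and (c) fails. Then there is $c>0$ such that, for every $K$, some $\tau_K\le\kappa$ has $E[h(X_{\tau_K})^2;h(X_{\tau_K})^2>K]>c$. Apply this rule independently in cycles $0,2,\dots,2n-2$, and stop the first time it selects a state with $h^2>K$. Call this event $A_K$. Off $A_K$, stop at $\kappa_{2n}$.

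For fixed $n$, we have $P(A_K)\le nP(G^2>K)\to0$ as $K\to\infty$, while

$$E[h(X_\tau)^2;A_K]\ge nc\{1-P(A_K)\}.$$

Since $\max_{t\le\kappa_{2n}}|M_t|+|h(X_0)|\in L^2$, it follows that

$$\liminf_{K\to\infty}ES_\tau^2\ge ES_{\kappa_{2n}}^2+nc,\qquad E\tau\to2nm .$$

Letting $n\to\infty$ gives $\sigma_+^2\ge\sigma^2+c/(2m)$. So (b) implies (c). □

## 4. Construction of extremal chains

We now show that (2.6) and (3.1) are the only restrictions. The idea is to add to a simple random walk a height process that returns to zero in every cycle. This leaves $\sigma$ unchanged, but an operator can stop while the height is large. We make the squared height behave like a martingale, so that the gain from doing so can be computed exactly.

**THEOREM 3.** *Let $0\le s_-\le s<\infty$ and $2s-s_-\le s_+\le\infty$. There is an irreducible, aperiodic, positive recurrent chain on a countable space, with a bounded reward, for which $(\sigma_-,\sigma,\sigma_+)=(s_-,s,s_+)$.*

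PROOF. Suppose first that $s_+<\infty$. Put $a=s-s_-$ and $b^2=s_+^2-(s+a)^2\ge0$.

*The chain.* There are a root $o$ and two branches $j=1,2$, each with heights $0,1,2,\dots$. From $o$ the chain moves to height 1 of either branch, with probability $1/2$ each. From height 0 it moves to $o$. In between it travels from *node* to node, the first node being the initial height 1.

At a node of height $y\ge1$ in branch $j$, it selects a height $z>y$ with probability

$$p_j(y,z)=\frac{(2y-1)\,q_j(y,z)}{z^2-(y-1)^2} \tag{4.1}$$

and climbs at unit speed to $z$, which is the next node. With the remaining probability it steps down to the node $y-1$. Here $q_1(y,\cdot)$ is the point mass at $y+\lceil\sqrt y\rceil$, and $q_2(y,\cdot)$ is the probability distribution

$$q_2(y,2^ky)=\frac{y}{(y+k-1)(y+k)},\qquad k\ge1 .$$

By (4.1), the squared heights of successive nodes form a martingale.

To check positive recurrence, let $\psi(w)=w^{3/4}$. Every selected $z$ satisfies $z^2-y^2\ge2y^{3/2}$. By concavity, and by Taylor's formula at $y^2+2y^{3/2}$, there is $c>0$ such that

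$$\psi(z^2)-\psi(y^2)-\psi'(y^2)(z^2-y^2)\le-\frac cy(z^2-y^2).$$

Also $\sum_zp_j(y,z)(z^2-y^2)\ge y/2$. Thus $\psi(y^2)$ has drift at most $-c/2$ at each node, and a cycle contains finitely many nodes on average. The length of a cycle is one more than twice its number of downward steps, so its mean $m$ is finite. Lengths 3 and 5 both occur, which gives aperiodicity.

*The reward.* Let a state other than $o$ also record the node being approached, the direction of the last step and an independent fair sign $\epsilon_t$. Put $g(o)=0$. In branch $j$ put $g=c_0\epsilon_t+w_j$ after an upward step and $g=c_0\epsilon_t-w_j$ after a downward step, where

$$c_0=s\sqrt{m/(m-1)},\qquad w_1=a\sqrt{2m},\qquad w_2=b\sqrt{2m}.$$

Take $C_0$ to be the states of height 0, with $r=\alpha=1$ and $\varphi=\delta_o$. Let $Y_j(t)$ be the height at time $t$ if the chain is in branch $j$, and zero otherwise. Then $\mu=0$, $h=-w_1Y_1-w_2Y_2$, and $M$ is the sum of the terms $c_0\epsilon_t$. Hence $\sigma=s$ and

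$$S_t=M_t+w_1Y_1(t)+w_2Y_2(t),\qquad Y_1(t)Y_2(t)=0. \tag{4.2}$$

*Three estimates.* Within a cycle, from its first step on, consider the squared height of the node of branch $j$ that is occupied or being approached. This is a nonnegative martingale with mean $1/2$, and it dominates $Y_j^2$. Hence, for every $\tau$,

$$EY_j(\tau)^2\le E\nu/2. \tag{4.3}$$

For $x\ge1$, let $H_j(x)$ be the height of the first node in the cycle that lies in branch $j$ and has height at least $x$. Set $H_j(x)=0$ if there is none. The martingale stopped at that node is dominated by the integrable variable $x^2+H_j(x)^2$. Therefore

$$EH_j(x)^2=1/2. \tag{4.4}$$

In branch 1 the overshoot is small: $H_1(x)\le x+\sqrt x+1$. In branch 2 it is large. For $y<x$, let $k$ be the least integer with $2^ky\ge x$, and write $q=q_2(y,2^ky)$. Then

$$x^2\sum_{z\ge x}p_2(y,z)\le\tfrac{16}{9}(2y-1)q,\qquad \sum_{z\ge x}p_2(y,z)z^2\ge(2y-1)(y+k)q .$$

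Since $y+k\ge\log_2x$, summing over the nodes visited before the crossing and using (4.4) gives

$$x^2P\{H_2(x)>0\}\le1/\log_2x,\qquad x>1. \tag{4.5}$$

*Bounds for all stopping times.* By (4.5), Lemma 3 applies to $u=w_2Y_2$. Let $A=\{w_2Y_2(\tau)>\delta|M_\tau|\}$. Then

$$\|S_\tau\|\ge(1-\delta)\|M_\tau1_{A^c}\|-\|w_1Y_1(\tau)\|.$$

With (4.3) and (2.4), this gives $\sigma_-\ge s-a$. Also

$$E|M_\tau w_2Y_2(\tau)|\le\delta EM_\tau^2+\|M_\tau1_A\|\,\|w_2Y_2(\tau)\|$$

for every $\delta>0$, so this cross term is $o(E\tau)$. Expanding the square in (4.2) now gives $\sigma_+^2\le(s+a)^2+b^2$.

*Attainment in branch 1.* Suppose $a>0$. Fix a sign $\zeta=\pm1$, a number $\gamma>a/s$ and a large $K$. Put $R_i=K+\zeta M_{\kappa_i}$. Define $\tau_\infty$ as follows. Stop at $\kappa_i$ if $R_i\le K/2$. Otherwise, stop in cycle $i$ at the first node of branch 1 with $w_1Y_1\ge\gamma R_i$, if there is one.

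Let $\tau_n=\tau_\infty\wedge\kappa_n$. By (4.4), each of these stopping times that has finite mean satisfies

$$E\{w_1Y_1(\tau)\}^2=w_1^2E\nu/2=a^2E\tau+o(E\tau). \tag{4.6}$$

We claim that $E\tau_\infty=\infty$ when $K$ is large. Suppose not. At $\tau=\tau_\infty$,

$$|K+\zeta M_\tau|\le\max\{K/2,\ w_1Y_1(\tau)/\gamma\}+\Delta .$$

Put $\vartheta=\max\{1/2,a/(\gamma s)\}<1$. Taking norms and using $EM_\tau=0$, (2.6), (2.7) and (4.6), we obtain

$$(1-\vartheta)\sqrt{K^2+s^2E\tau}\le3\sqrt{\varepsilon E\tau+C_\varepsilon},$$

with $C_\varepsilon$ independent of $K$. This is impossible for small $\varepsilon$ and large $K$. So the claim holds, and $E\tau_n\to\infty$.

Now let $\tau=\tau_n$. On $\{Y_1(\tau)>0\}$, the overshoot bound gives

$$\zeta M_\tau=w_1Y_1(\tau)/\gamma+O\big(K+\Delta+\sqrt{Y_1(\tau)}\big).$$

By (4.6), (2.7) and Hölder's inequality,

$$E\{M_\tau w_1Y_1(\tau)\}=\zeta a^2E\tau/\gamma+o(E\tau).$$

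Consequently

$$ES_{\tau_n}^2/E\tau_n\to s^2+a^2+2\zeta a^2/\gamma .$$

As $\gamma\downarrow a/s$, this limit tends to $(s+\zeta a)^2$. If $a=0$, the times $\tau_n=\kappa_n$ give the same value. The choice $\zeta=-1$ proves that $\sigma_-=s-a$.

*Attainment in branch 2.* Take $\zeta=1$ and fix $n$. Modify $\tau_n$ by also stopping at the first node of branch 2 with height at least $x$. As $x\to\infty$, the probability of this additional stop tends to zero. By (4.4), however, each cycle begun contributes $w_2^2/2$ to $E\{w_2Y_2(\tau)\}^2$.

Since $\max_{t\le\kappa_n}|M_t|\in L^2$, dominated convergence gives

$$E\tau\to E\tau_n,\qquad ES_\tau^2\to ES_{\tau_n}^2+b^2mE\nu_n,$$

where $\nu_n$ is the number of cycles begun before $\tau_n$. Letting $n\to\infty$, and then $\gamma\downarrow a/s$ if $a>0$, gives $\sigma_+^2=(s+a)^2+b^2$.

*The case $s_+=\infty$.* Take $w_2=1$ and change branch 2 as follows. The chain climbs to a height $z\ge2$, chosen with probability proportional to $1/(z^3\log z)$, and then descends directly to zero. Lemma 3 still applies to $Y_2$, so the proof that $\sigma_-=s-a$ is unchanged. Stopping at the top of this branch in the first cycle, and at $\kappa_n$ otherwise, gives $ES_\tau^2=\infty$. □

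REMARK. Geometric ergodicity does not rescue the equation under A2. Keep the signs $\epsilon_t$, with $c_0>0$, and use the following cycles. For $k\ge2$, with probability $4^{-k}/(k\log k)$, the height rises to $2^k$ in $k$ equal steps and falls to zero in $k$ equal steps. With the remaining probability the chain goes directly to height 0. The reward is $c_0\epsilon_t$ plus the change in height.

The return time has an exponential moment, so the chain is geometrically ergodic. Assumption A2 holds because $\sum1/(k^2\log k)<\infty$. Condition (i)(c) of Theorem 2 holds, so the invariance principle is valid and $\sigma_-=\sigma$. Yet stopping at the top gives $\sigma_+=\infty$, because $\sum1/(k\log k)=\infty$.

## 5. An example: reversible jobs

In the adaptive test of Fuh and Hu (2000), the difficulty level moves up or down by one step. It is a birth-and-death chain, and so it is reversible whenever it has a stationary distribution. For reversible chains none of the behavior in Section 4 can occur. Wald's second equation then holds under exactly the variance condition of Kipnis and Varadhan (1986).

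**THEOREM 4.** *Assume A1 and A2, and let the chain be reversible. Then $E_\pi S_n^2/n\to\sigma^2$ in $[0,\infty]$. Wald's second equation holds if and only if this limit is finite.*

The proof uses the forward–backward decomposition of Lyons and Zheng (1988) and the dyadic truncation behind the capacitary inequalities of Maz'ya (1985).

PROOF. Let $\mathscr E(u)=\frac12E_\pi\{u(X_1)-u(X_0)\}^2$. By (2.2) and A2, $\sigma<\infty$ if and only if $\mathscr E(h)<\infty$.

Suppose that $\liminf E_\pi S_n^2/n<\infty$, and let $F$ be the spectral measure of $f$ for $\mathbf P$. We have

$$\frac{E_\pi S_n^2}{n}=\int\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\lambda^{|k|}\,dF(\lambda).$$

The integrand is nonnegative, so Fatou's lemma gives $\int(1-\lambda)^{-1}dF<\infty$. Then

$$\mathscr E(h_z)=\int\frac{(1-\lambda)z^2\lambda^2}{(1-z\lambda)^2}\,dF\le4\int\frac{dF}{1-\lambda}.$$

By (2.5) and Fatou's lemma, $\mathscr E(h)<\infty$.

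Conversely, let $\sigma<\infty$ and put $d(x,y)=f(y)+h(y)-h(x)$. Then

$$2S_n=\sum_{t=1}^nd(X_{t-1},X_t)+\sum_{t=1}^nd(X_t,X_{t-1})+f(X_n)-f(X_0).$$

Under $P_\pi$ each sum has second moment $n\sigma^2$, the second by reversibility. Hence $\limsup E_\pi S_n^2/n\le\sigma^2$. The matching lower limit follows from the central limit theorem for $M_n$, tightness of $h(X_0)-h(X_n)$ and Fatou's lemma. This proves the first assertion.

If $\sigma=\infty$, then $\sigma_+=\infty$. If $\sigma<\infty$, it suffices by Theorem 2(ii) to prove that $G=\max_{t\le\kappa}|h(X_t)|$ is in $L^2$. For $k\ge0$ set

$$A_k=\{|h|\ge2^{k+1}\},\qquad u_k=\min\{1,(2^{-k}|h|-1)^+\},\qquad p_k=P(G\ge2^{k+1}).$$

Since $\sum_k2^k|u_k(x)-u_k(y)|\le|h(x)-h(y)|$, we have

$$\sum_k4^k\mathscr E(u_k)\le\mathscr E(h). \tag{5.1}$$

Let $T$ be the first time $t\ge0$ with $X_t\in A_k$, and let $\chi(x)=E_xz^T$ for $0<z<1$. The form $\mathscr Q(u,w)=\langle u,(I-z\mathbf P)w\rangle_\pi$ is symmetric and positive semidefinite. The function $(I-z\mathbf P)\chi$ vanishes off $A_k$, while $\chi=u_k=1$ on $A_k$. Therefore

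$$\mathscr Q(\chi,\chi)=\mathscr Q(u_k,\chi)=\mathscr Q(1,\chi)=(1-z)E_\pi z^T.$$

The Cauchy–Schwarz inequality gives $\mathscr Q(\chi,\chi)\le\mathscr Q(u_k,u_k)$, that is,

$$E_\pi z^T\le\pi(u_k^2)+\frac z{1-z}\mathscr E(u_k). \tag{5.2}$$

Suppose $p_k>0$, and let $n=\lceil1/p_k\rceil$. Independence of the even cycles gives $P(T\le\kappa_{2n})\ge1-e^{-1}$. Also $P(\kappa_{2n}>8mn)\le1/4$. Thus $P(T\le16m/p_k)\ge1/3$. Take $z=e^{-p_k}$ in (5.2) and use $\varphi\le m\pi$ to obtain

$$\frac{e^{-16m}}{3m}\le\pi(u_k^2)+\frac{\mathscr E(u_k)}{p_k}.$$

Since $\pi(u_k^2)\to0$, there is a constant $C$ with $p_k\le C\mathscr E(u_k)$ for all large $k$. By (5.1), $\sum_k4^kp_k<\infty$, so $EG^2<\infty$. □

We return to scheduling. A machine runs for $N$ steps and chooses one of $J$ independent Markov jobs at each step. Only the chosen job moves. Let $T_N(j)$ be the time given to job $j$, and let $W_N$ be the total reward. The following is a second-moment counterpart of equation (2.3) of Fuh and Hu (2000).

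**COROLLARY 1.** *Let each job satisfy A1 and A2 and start from its minorizing measure. Suppose that each satisfies Theorem 2(ii)(c), as it does if it is reversible with finite asymptotic variance. Then*

$$E\Big\{W_N-\sum_j\mu_jT_N(j)\Big\}^2=\sum_j\sigma_j^2ET_N(j)+o(N),$$

*uniformly over all adaptive strategies, with or without an order constraint.*

PROOF. Each $T_N(j)$ is a stopping time for job $j$, once the paths of the other jobs are put in its initial $\sigma$-field. By Theorem 2(ii)(d), the expression in braces differs from $\sum_jM_{j,T_N(j)}$ by $o(\sqrt N)$ in $L^2$. This sum is the terminal value of a martingale in calendar time, so its second moment is $\sum_jEM_{j,T_N(j)}^2$. Now apply (2.6). □

## APPENDIX

**Initial states.** Let $\sigma_\pm(x)$ denote the constants (1.2) under $P_x$.

**PROPOSITION 1.** *Assume A1 and A2. For $\pi$-almost every $x$, we have $\sigma_+(x)=\sigma_+$, and also $\sigma_-(x)=\sigma_-$ if $\sigma<\infty$.*

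PROOF. By Lemma 1, $E_x\kappa<\infty$ for almost every $x$. If $\sigma_+(x)<\infty$ for such an $x$, then $S_{\kappa_1}$ and $S_{\kappa_2}$ are in $L^2(P_x)$. Their difference is a cycle sum, so $\sigma<\infty$. This settles the case $\sigma=\infty$.

Let $\sigma<\infty$. Lemma 1 with $u=v$ shows that $M_\kappa$, and hence $S_\kappa$, is in $L^2(P_x)$ for almost every $x$. Waiting until $\kappa$ and then using a rule designed for $P$ gives $\sigma_-(x)\le\sigma_-$ and $\sigma_+(x)\ge\sigma_+$.

For any $\tau$, the time $(\tau-\kappa)^+$ is a stopping time for the chain after $\kappa$. Its stopped sum is $(S_\tau-S_\kappa)1_{\{\tau>\kappa\}}$, and its mean differs from $E_x\tau$ by at most $E_x\kappa$. Hence $\sigma_-(x)\ge\sigma_-$.

Finally, let $\lambda>\lambda'>\sigma_+^2$. Mixing any $\tau$ with a large constant time by a fair coin shows that $ES_\tau^2\le\lambda'E\tau+C$ for all $\tau$. Define

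$$V_k(x)=\sup_{\tau\le k}E_x(S_\tau^2-\lambda\tau).$$

Backward induction shows that $V_k$ is measurable and is attained by a measurable rule. Under $P$, wait $n$ steps and then use that rule. Since $S_n\in L^2(P)$, the preceding bound gives $\sup_kEV_k(X_n)<\infty$.

The functions $V_k$ are nonnegative and increase with $k$. Thus $\sup_kV_k$ is finite $\varphi\mathbf P^n$-almost everywhere for each $n$, and hence $\pi$-almost everywhere. Fatou's lemma extends the resulting bound $E_xS_\tau^2\le\lambda E_x\tau+\sup_kV_k(x)$ to all $\tau$ with finite mean. Letting $\lambda$ decrease to $\sigma_+^2$ along a sequence gives $\sigma_+(x)\le\sigma_+$. □

The proof that (b) and (c) of Theorem 2(i) are equivalent is unaffected by an almost surely finite initial cycle. So the invariance principle there may also be read under $P_x$.
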